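# Chebyshev semi-iteration with an arbitrary order of relaxation

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

We consider the iterative solution of the matrix equation

$$x=Bx+g,\tag{1.1}$$

where $B$ is real and symmetric, and a number $0<\varrho<1$ is known which bounds its spectral radius:

$$\varrho(B)\le\varrho .\tag{1.2}$$

Any symmetric system with matrix $A$ and eigenvalues in $[a,b]$, $0<a<b$, takes this form with $B=I-2A/(a+b)$. We put

$$\cosh\gamma=1/\varrho\quad(\gamma>0),\qquad C_m=\cosh m\gamma ,\tag{1.3}$$

so that $C_m$ is the value at $1/\varrho$ of the Chebyshev polynomial of degree $m$.

GOLUB and VARGA [7] distinguish two cases. For any $B$, $m$ sweeps of the Chebyshev semi-iterative method reduce the error by the factor $1/C_m$. If $B$ is cyclic of index 2, the two halves of the unknowns can be relaxed alternately, and the rate of convergence is doubled, as in YOUNG's theory of successive overrelaxation [17]. In all other cases they recommend the Chebyshev method as it stands. We ask what lies between these two cases. *Given the graph of $B$ and the order in which the equations are relaxed, how small an error can be guaranteed? And how much of the factor two survives in the best order?*

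The results known to us do not decide this. NEMIROVSKY [12] proved the optimality of Chebyshev methods when $B$ is used only in products with whole vectors. For non-negative $B$, KAHAN's estimate [9] guarantees the Chebyshev rate for successive overrelaxation. PENG and YIN [13] obtain a doubled rate with optimal step lengths, again for two blocks. With many blocks, the Gauss-Seidel method and its symmetric form can be much slower than simultaneous iteration [15, 16]. Worst cases of particular coordinate methods in prescribed orders have been bounded numerically, for smooth convex functions, in [10].

Let the unknowns be divided into blocks, and let $G$ be the graph of the non-zero off-diagonal blocks of $B$. In § 2 we define the *depth* $\ell(\sigma)$ of a sequence $\sigma$ of block relaxations. It is the largest $m$ such that every walk in $G$ with at most $m$ vertices is a subsequence of $\sigma$. In § 3 we construct, for every $\sigma$, a method which stores three values per unknown and reduces the error by the factor

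$$1/C_{\ell(\sigma)} .\tag{1.4}$$

This holds for every symmetric $B$ satisfying (1.2), without conditions on signs or on the ordering. There is one version for the Euclidean norm and one for the energy norm. In § 4 we show that no deterministic method using the same relaxations, linear or not, can guarantee a smaller factor for all matrices with graph $G$ and blocks of large order.

In § 5 we find the best order. Suppose that one sweep costs $W$. Let $\tau$ be the least total cost of a set of blocks whose removal makes $G$ bipartite. Then the best guaranteed rate of convergence per unit of work is exactly

$$\frac{2W}{W+\tau}\tag{1.5}$$

times that of the Chebyshev method. This ratio always exceeds 1, and it is close to 2 when $G$ is nearly bipartite.*

\* Work is counted in evaluations of whole block rows. The lower bounds do not cover random orders, or savings from the reuse of partial row sums as in [4]. Orders chosen during the computation are treated only for complete graphs. Arithmetic is assumed exact.

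## § 2. Schedules and Levels

Let $G$ be a graph on the vertices $1,\dots,p$, without loops or isolated vertices. Let $\mathfrak B$ be the class of symmetric matrices $B=(B_{ij})$, with blocks of any orders, which satisfy (1.2) and have $B_{ij}=0$ for distinct non-adjacent $i,j$. Let $\mathfrak B_0$ be the subclass in which all $B_{ii}=0$. The cyclic case of [7] is $\mathfrak B_0$ for a single edge.

A *relaxation* of block $i$ is the evaluation of

$$(I-\kappa B_{ii})^{-1}\{(Bv)_i+\lambda g_i+w\}\tag{2.1}$$

for vectors $v,w$ and real numbers $\lambda,\kappa$ of our choice, with $|\kappa|<1/\varrho$. If $B_{ii}=0$, this requires only a product with one block row. If the block is a single unknown, it requires one row product and a division.

A *schedule* is a finite sequence $\sigma=(i_1,\dots,i_T)$ of vertices. A *method with schedule* $\sigma$ is given $G$, $\varrho$, the orders of the blocks and a guess $x^{(0)}$. It relaxes the blocks $i_1,\dots,i_T$ in turn, and then returns a vector $y$. The arguments of each relaxation, and $y$, may be any functions of the earlier results. The method has no other access to $B$ and $g$. Errors are measured in one of the norms

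$$\|\varepsilon\|_\theta=\{\varepsilon^T(I-\theta B)\varepsilon\}^{1/2},\qquad\theta=0,1,\tag{2.2}$$

which are the Euclidean norm and the energy norm.

The depth $\ell(\sigma)$, defined in § 1, can be computed locally.** Give each block a *level* $\ell_i$, initially zero. When block $i$ is relaxed, put

$$\ell_i:=1+\min\{\ell_j: j\text{ adjacent to }i\}.\tag{2.3}$$

If adjacent levels differ by at most one, then (2.3) does not lower $\ell_i$, and it leaves $\ell_i\le\ell_j+1$ for each neighbour $j$. Hence adjacent levels always differ by at most one. A relaxation which changes the level $a$ of a block is therefore of one of two kinds:

- a *single step* to $a+1$, in which each neighbour has level $a$ or $a+1$;
- a *double step* to $a+2$, in which each neighbour has level $a+1$.

We claim that after $t$ relaxations, every walk ending at $i$ with at most $\ell_i$ vertices is a subsequence of $(i_1,\dots,i_t)$, while some walk ending at $i$ with $\ell_i+1$ vertices is not. This is clear for $t=0$. For $i\ne i_t$, step $t$ changes neither assertion. For $i=i_t$, a walk ending at $i$ is a subsequence of $(i_1,\dots,i_t)$ exactly when the walk without its last vertex is a subsequence of $(i_1,\dots,i_{t-1})$. The shorter walk is empty or ends at a neighbour of $i$, so the claim follows from (2.3) by induction. We have proved

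**Lemma 1.** *The depth $\ell(\sigma)$ is the smallest of the levels at the end of $\sigma$.*

\*\* Counters of this kind are familiar from network synchronizers [2]. Here a block may advance two levels for the price of one relaxation.

## § 3. Construction of the Method

If all steps were single, each block could follow the Chebyshev recurrence at its own pace. A double step, however, would then need two products with the block row, and only one is allowed. We shall replace the two steps by a single reflection which conserves a quadratic form.*

\* The form is modelled on the conserved energy of the leapfrog scheme. The view of overrelaxation as a damped wave motion is due to GARABEDIAN [5].

Let $m=\ell(\sigma)\ge1$; if $m=0$, we return $x^{(0)}$. In this section we use the truncated levels $h_i=\min(\ell_i,m)$. They too change only by single and double steps, and they all end at $m$.

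Suppose that a symmetric $3\times3$ matrix $\Gamma$ and vectors $c_0,\dots,c_m\in\mathbb R^3$ have the following properties:

$$c_h^T(\varrho I-\Gamma)c_h\ \text{ does not depend on }h,\tag{3.1}$$

$$d_h^T\Gamma d_h=0,\quad\text{where } d_h=c_h-c_{h-1},\ 1\le h\le m,\tag{3.2}$$

$$|d^T\Gamma d|<d^Td\quad\text{for } d=d_h\text{ and for } d=d_h+d_{h+1}.\tag{3.3}$$

The method stores a matrix $X$ with three columns and block rows $X_i$, starting from $X=x^{(0)}c_0^T$. A relaxation which does not change $h_i$ is ignored. When $h_i$ rises from $a$ to $b$, put

$$d=c_b-c_a,\qquad \nu=\tfrac12d^T\Gamma(c_a+c_b),\qquad M=\varrho\,(d^Td)I-(d^T\Gamma d)B_{ii},\tag{3.4}$$

and compute

$$\xi=2M^{-1}\{(BX\Gamma d)_i+\nu g_i-\varrho X_id\},\qquad X_i:=X_i+\xi d^T.\tag{3.5}$$

By (1.2) and (3.3), $M$ is positive definite, and (3.5) is one relaxation in the sense of (2.1).**

\*\* While block $j$ has level $h$, its neighbours need $X_j\Gamma d$ only for $d=d_h$, $d_{h+1}$ and $d_h+d_{h+1}$. These vectors can be formed when $X_j$ is changed and kept as working storage. The product in (3.5) then uses each entry of the block row once.

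Define the error matrix $E$ and its energy by

$$E_j=X_j-x_jc_{h_j}^T,\qquad Q(E)=\operatorname{tr}(E^TE)-\varrho^{-1}\operatorname{tr}(E^TBE\Gamma).\tag{3.6}$$

We first show that in the step (3.5),

$$c_{h_j}^T\Gamma d=\nu\quad\text{for every neighbour } j \text{ of } i.\tag{3.7}$$

In a single step, $h_j$ is $a$ or $b$, and (3.7) follows from (3.2). In a double step, $h_j=a+1$, and

$$c_{a+1}^T\Gamma d-\nu=\tfrac12(d_{a+1}-d_{a+2})^T\Gamma(d_{a+1}+d_{a+2})=0,$$

again by (3.2). Next, (3.1) gives $d^T(\varrho I-\Gamma)(c_a+c_b)=0$. Hence

$$c_a^T\Gamma d=\nu-\tfrac12d^T\Gamma d,\qquad \varrho\,c_a^Td=\nu-\tfrac12\varrho\,d^Td.\tag{3.8}$$

Substitute $X_j=E_j+x_jc_{h_j}^T$ in (3.5). By (3.7) and (3.8), the expression in braces equals

$$(BE\Gamma d)_i-\varrho E_id+\nu(Bx+g-x)_i+\tfrac12Mx_i .$$

The term containing $\nu$ vanishes by (1.1). Thus $\xi=x_i+\eta$, where

$$\eta=2M^{-1}\{(BE\Gamma d)_i-\varrho E_id\}.\tag{3.9}$$

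Since $c_{h_i}$ increases by $d$, the new error block is $E_i+\eta d^T$. The resulting change in $\varrho Q(E)$ is

$$2\eta^T\{\varrho E_id-(BE\Gamma d)_i\}+\eta^TM\eta=0 .$$

This establishes

**Lemma 2.** *Under (3.1)–(3.3), every single or double step leaves $Q(E)$ unchanged.*

We now give two choices of $\Gamma$ and $c_h$, one for each norm. In both, the first component of $c_m$ is $C_m$, and the method returns

$$y=C_m^{-1}\cdot(\text{first column of }X).\tag{3.10}$$

The first column of the final matrix $E$ is then $C_m(y-x)$. We denote its other two columns by $z$ and $z'$.

*The Euclidean norm.* Let $f=(1,0,0)^T$. Let $f_h=(0,1,0)^T$ for even $h$, and $f_h=(0,0,1)^T$ for odd $h$. With $u_h=\sinh((h+1)\gamma)/\sinh\gamma$, take***

$$\Gamma=\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad
\begin{aligned}c_h&=u_hf_h+u_{h-1}f_{h-1}\qquad(0\le h<m),\\ c_m&=C_mf+\varrho^{-1}u_{m-1}f_m+u_{m-1}f_{m-1}.\end{aligned}\tag{3.11}$$

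\*\*\* A special last step also occurs in the optimized gradient method of KIM and FESSLER [11].

The identities

$$u_h^2+u_{h-1}^2-2\varrho^{-1}u_hu_{h-1}=1,\qquad C_m^2-(\varrho^{-2}-1)u_{m-1}^2=1$$

show that the quantity in (3.1) equals $\varrho$ for all $h$. The increments are

$$d_h=2C_hf_h\quad(h<m),\qquad d_m=C_m(f+f_m),$$

which gives (3.2). For a double step ending below $m$, (3.3) reads $8C_hC_{h+1}<4(C_h^2+C_{h+1}^2)$, which is true. For a double step ending at $m$, it holds because $d$ has a non-zero first component.

Initially $E=(x^{(0)}-x)f_0^T$, so that $Q(E)=\|x^{(0)}-x\|_0^2$. At the end, by (1.2),

$$Q(E)=C_m^2\|y-x\|_0^2+z^Tz+z'^Tz'-2\varrho^{-1}z^TBz'\ \ge\ C_m^2\|y-x\|_0^2 .\tag{3.12}$$

*The energy norm.* Let $\alpha=(1+\varrho)/2$, $\beta=(1-\varrho)/2$ and $s=\sinh m\gamma$. Take

$$\Gamma=\operatorname{diag}(\varrho,1,-1),\qquad c_h=\frac1{C_{m-h}}\left(C_h,\ s\sqrt\alpha,\ (-1)^hs\sqrt\beta\right)^T.\tag{3.13}$$

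The quantity in (3.1) vanishes, since $\alpha(1-\varrho)=\beta(1+\varrho)$. With $n=m-h$, we have $C_hC_{n+1}-C_{h-1}C_n=s\sinh\gamma$. Therefore

$$d_h=\frac{s}{C_nC_{n+1}}\left(\sinh\gamma,\ \sqrt\alpha\,(C_{n+1}-C_n),\ (-1)^h\sqrt\beta\,(C_{n+1}+C_n)\right)^T .$$

Thus $d_h^T\Gamma d_h$ is a multiple of

$$\sinh^2\gamma+C_{n+1}^2+C_n^2-2C_nC_{n+1}\cosh\gamma,$$

which is zero. The first component of each $d_h$ is positive and $\varrho<1$, so (3.3) holds.

From $1+s^2=C_m^2$ we obtain $c_0^Tc_0=1$ and $c_0^T\Gamma c_0=\varrho$. Hence initially $Q(E)=\|x^{(0)}-x\|_1^2$. At the end,

$$Q(E)=C_m^2\|y-x\|_1^2+z^T(I-\varrho^{-1}B)z+z'^T(I+\varrho^{-1}B)z'\ \ge\ C_m^2\|y-x\|_1^2.\tag{3.14}$$

Lemma 2, with (3.12) and (3.14), now yields

**Theorem 1.** *For every $B\in\mathfrak B$, every $g$ and $x^{(0)}$, and every schedule $\sigma$, the method (3.5), (3.10) satisfies*

$$\|y-x\|_\theta\le\frac{\|x^{(0)}-x\|_\theta}{C_{\ell(\sigma)}},\tag{3.15}$$

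*where the coefficients are (3.11) for $\theta=0$ and (3.13) for $\theta=1$.*

The two stationary methods of [7] are also instances of (3.5). Put $r=e^{-\gamma}$, so that Young's relaxation factor is $\omega_b=1+r^2$. Take $\Gamma$ from (3.11), and $c_h=r^{-h}f_h+r^{1-h}f_{h-1}$. A block at level $h$ then stores two approximations $r^{-h}\zeta_i^{(h)}$ and $r^{1-h}\zeta_i^{(h-1)}$, scaled as shown. On substitution, a single step becomes the second order Richardson step

$$\zeta_i^{(h)}=\zeta_i^{(h-2)}+\omega_b\left(B\zeta^{(h-1)}+g-\zeta^{(h-2)}\right)_i .$$

Suppose instead that $B_{ii}=0$, and that the two approximations coincide in block $i$ and in each of its neighbours. Then a double step becomes an overrelaxation step with factor $\omega_b$. Lemma 2 allows single and double steps to be mixed in any pattern which the schedule produces.

## § 4. Comparison with All Other Methods

We now show that (3.15) cannot be improved. The argument combines the extremal spectrum used by GREENBAUM [8] with the resisting oracle of NEMIROVSKY [12]. The placing of a tridiagonal matrix across several blocks is borrowed from lower bounds for distributed optimization [1].

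Let $m\ge1$ and $\mu_k=\varrho\cos(k\pi/m)$ for $0\le k\le m$. Let $\varphi(t)=\prod_k(t-\mu_k)$, and

$$L_k=\frac{\varphi(1)}{(1-\mu_k)\varphi'(\mu_k)} .$$

By Lagrange's formula, $q(1)=\sum L_kq(\mu_k)$ for all polynomials $q$ of degree at most $m$. The sign of $L_k$ is $(-1)^k$. Taking for $q$ the Chebyshev polynomial in $t/\varrho$, we find $\sum|L_k|=C_m$. If $q(1)=1$, Schwarz's inequality therefore gives

$$\sum_k|L_k|\,q(\mu_k)^2\ \ge\ \frac1{C_m}=\frac1{C_m^2}\sum_k|L_k| .\tag{4.1}$$

Let $D=\operatorname{diag}(\mu_k)$. Let $\tilde x$ have the components $\{|L_k|/(1-\theta\mu_k)\}^{1/2}$, and let $\tilde g=(I-D)\tilde x$. The vectors $\tilde g,D\tilde g,\dots,D^m\tilde g$ are independent. In the basis obtained by orthonormalizing them, $D$ becomes a symmetric tridiagonal matrix $J=(J_{kl})$, $0\le k,l\le m$.

For $\theta=1$, the weights $\tilde g_k^2=\varphi(1)/|\varphi'(\mu_k)|$ are symmetric under $\mu_k\mapsto-\mu_k$. The associated orthogonal polynomials are alternately even and odd, so in this case $J$ has zero diagonal. For $m=0$ we take $J=0$.

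Now let $j_0,\dots,j_m$ be a walk in $G$. Let $e_0,\dots,e_m$ be orthonormal vectors, with $e_k$ supported in block $j_k$. Put

$$B=\sum_{k,l}J_{kl}\,e_ke_l^T,\qquad g=e_0,\qquad x^{(0)}=0 .\tag{4.2}$$

Then $B\in\mathfrak B$, and $B\in\mathfrak B_0$ if $\theta=1$. The solution $x$ lies in the invariant subspace spanned by the $e_k$.

Suppose that $y$ is orthogonal to $e_m$. Projecting $y$ on this subspace does not increase its error in either norm. The projection is a combination of $g,\dots,B^{m-1}g$, so its error is $q(B)x$ for some $q$ of degree at most $m$ with $q(1)=1$. By (4.1), or trivially if $m=0$,

$$\|y-x\|_\theta\ge\|x\|_\theta/C_m .\tag{4.3}$$

Let a method with schedule $\sigma$ of length $T$ be given, and let $m=\ell(\sigma)$. Choose a walk $j_0,\dots,j_m$ which is not a subsequence of $\sigma$. Give every block the order $3T+2$. We select the vectors $e_k$ while the method runs. Each is taken orthogonal to its predecessors and to all arguments $v,w$ submitted up to the moment of its selection. The order of the blocks leaves room for this.

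Suppose that $e_0,\dots,e_{K-1}$ have been selected, and that the method submits $v,w,\lambda,\kappa$ for block $i$. If $i=j_K$, we select $e_K$ now. We claim that in either case the result (2.1) is determined by the vectors selected so far.

Indeed, $v$ and $w$ will be orthogonal to $e_K,\dots,e_m$. Since $J$ is tridiagonal, $Bv+\lambda g$ is a combination of $e_0,\dots,e_K$ with known coefficients. Its $i$th block involves $e_K$ only if $i=j_K$. The vector in braces in (2.1) is thus known, and it is orthogonal to every $e_k$ not yet selected. Finally,

$$B_{ii}=\sum_{k:\,j_k=i}J_{kk}\,e_ke_k^T,$$

so the action of $(I-\kappa B_{ii})^{-1}$ on that vector is known as well.

Since the walk is not a subsequence of $\sigma$, the vector $e_m$ has not been selected when the method returns $y$. We select the remaining vectors orthogonal to $y$ also. The system (4.2) reproduces every result given to the method, and (4.3) applies. Together with Theorem 1, this proves

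**Theorem 2.** *For every graph $G$ as in § 2, every schedule $\sigma$, and $\theta=0$ or $1$,*

$$\min_{\text{methods}}\ \sup_{B\in\mathfrak B,\ g,\ x^{(0)}\ne x}\ \frac{\|y-x\|_\theta}{\|x^{(0)}-x\|_\theta}=\frac1{C_{\ell(\sigma)}},\tag{4.4}$$

*where the minimum is over all methods with schedule $\sigma$. For the energy norm, the same value is obtained with $\mathfrak B_0$ in place of $\mathfrak B$.*

## § 5. The Best Order of Relaxation

By Theorem 2, the choice of an order is a combinatorial problem. Let a relaxation of block $i$ cost $w_i>0$. Write $w(Y)$ for the total cost of a set $Y$ of blocks, and $W$ for the total cost of all blocks. Define

$$\tau=\min\{w(Y): G-Y\text{ is bipartite}\}.\tag{5.1}$$

Let $m$ be odd. Take a minimizing set $Y$, and let $P,P'$ be the two colour classes of $G-Y$. Consider the schedule

$$P,\ Y,\ P',\ Y,\ P,\ Y,\ P',\ \dots\tag{5.2}$$

with $m$ passes through $Y$ and $m+1$ passes through $P$ or $P'$. The order within each pass is arbitrary.

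We claim that before the $h$th pass through $Y$, the colour class just relaxed has levels at least $h$, and all blocks have levels at least $h-1$. This is true for $h=1$. If it is true for $h$, the pass through $Y$ raises the levels in $Y$ to at least $h$. All neighbours of the other colour class then have levels at least $h$, so that class rises to at least $h+1$. The claim follows. Hence (5.2) has depth at least $m$, and its cost is

$$m\tau+\tfrac12(m+1)(W-\tau)=\tfrac12\{(m+1)W+(m-1)\tau\}.\tag{5.3}$$

Conversely, take any schedule of depth at least $m$. Let $Z_h$ be the set of blocks whose level $\ell_i$ equals $h$ at some time, and let $I_h$ be its complement. Each new level of a block requires a relaxation, so the cost is at least $\sum_{h=1}^{m+1}w(Z_h)$.

For $1\le h\le m$, a block of $I_h$ must make a double step from $h-1$ to $h+1$. At that moment all its neighbours have level $h$. Thus no two blocks of $I_h$ are adjacent, and $I_h\subset Z_{h+1}$. For $h<m$, the sets $I_h$ and $I_{h+1}$ are therefore disjoint, and their union induces a bipartite subgraph. It follows that

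$$w(Z_h)+w(Z_{h+1})\ge W+\tau\quad(h<m),\qquad w(Z_m)+w(Z_{m+1})\ge W .$$

Adding these inequalities for $h=1,3,\dots,m$, we recover (5.3) as a lower bound. We arrive at

**Theorem 3.** *For odd $m$, the least cost at which a method with a prescribed schedule can guarantee the error factor $1/C_m$ on $\mathfrak B$ is exactly*

$$\tfrac12\{(m+1)W+(m-1)\tau\}.$$

*This holds in both norms, and in the energy norm also on $\mathfrak B_0$.*

The Chebyshev method spends $mW$ for the same guarantee. Letting $m\to\infty$, we obtain the ratio (1.5), which equals 2 exactly when $G$ is bipartite.

It is not necessary to solve (5.1) in order to use the method. Any $Y$ with $G-Y$ bipartite gives the ratio $2W/(W+w(Y))$ in (5.2). If $G$ is coloured with $\chi$ colours, we may keep the two heaviest colour classes, and the ratio is then at least $\chi/(\chi-1)$.

As an example, take a positive definite five-point matrix on a doubly periodic $n\times n$ mesh, with $n$ odd and unit cost for each point. This matrix does not have property A. Removing one row and one column of the mesh leaves a bipartite graph. The ratio is therefore at least $2n^2/(n^2+2n-1)$, which tends to 2.

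We next consider $k$ repetitions of one sweep, in which each block is relaxed once. Call a step of a walk a *descent* if it leads to a block earlier in the sweep. A walk is a subsequence of the $k$ sweeps exactly when it has fewer than $k$ descents. Let $\delta$ be the largest proportion of descents on a cycle of $G$, traversed in either direction, with $\delta=\frac12$ for a forest. Then $\frac12\le\delta\le1-1/p$.

Every walk decomposes into cycles, edges traversed forward and back, and a path with fewer than $p$ steps. A walk of $n$ steps thus has at most $\delta n+p$ descents. Circling an extremal cycle, or a single edge in a forest, gives at least $\delta n-p$ descents. Hence the depth of $k$ sweeps is $k/\delta+O(p)$.

GODDYN, TARSI and ZHANG [6] proved the following formula for the circular chromatic number $\chi_c$ of $G$. It is the minimum, over acyclic orientations, of the maximum over cycles of $|C|/\min(|C^+|,|C^-|)$. Here $C^\pm$ are the sets of edges of the cycle $C$ pointing in its two directions, and the value for a forest is 2.* In our notation, $\chi_c$ is the minimum of $1/(1-\delta)$ over all orders of the sweep. Since $C_m^{1/m}\to1/r$, Theorem 2 gives

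**Corollary.** *For a fixed order of sweeping, the best guaranteed asymptotic convergence factor per sweep on $\mathfrak B$ is $r^{1/\delta}$, where $r=(\omega_b-1)^{1/2}$ is the factor of the Chebyshev method. For the best order it is $r^{\chi_c/(\chi_c-1)}$.*

\* The same cycle ratio governs scheduling by edge reversal [3]. A survey of $\chi_c$ is given in [18].

Finally, let $G$ be the complete graph, so that $\mathfrak B$ contains all symmetric matrices with $p$ blocks satisfying (1.2). In the order $1,\dots,p,1,\dots,p,\dots$, the first vertex of any walk is reached within $p$ relaxations, and each further vertex within $p-1$ more. Thus $T\ge1$ relaxations have depth at least

$$m=\left\lfloor\frac{T-1}{p-1}\right\rfloor .$$

For this graph, nothing is gained by choosing each block in the light of earlier results, as in Southwell's relaxation [14]. To see this, we build the walk of § 4 while the method runs. The *candidates* for $j_K$ are the blocks other than $j_{K-1}$ which have not been relaxed since $e_{K-1}$ was selected. For $K=0$, they are all blocks not yet relaxed. When the last candidate is relaxed, we call it $j_K$ and select $e_K$. The results given before that moment do not involve $e_K$, and they are consistent with any remaining candidate.

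The selection of $e_0$ requires at least $p$ relaxations, and each later selection at least $p-1$ more. So $e_m$ cannot be selected before step $(m+1)(p-1)+1$, which exceeds $T$. When the method stops, we complete the walk through a remaining candidate and conclude as in § 4. This gives

**Theorem 4.** *Let $G$ be complete, with $p\ge2$ vertices. Among all deterministic methods using $T\ge1$ relaxations, even with adaptively chosen blocks, the smallest error factor that can be guaranteed on $\mathfrak B$ is*

$$1\big/C_{\lfloor (T-1)/(p-1)\rfloor}.$$

*This holds in both norms, and in the energy norm also on $\mathfrak B_0$. It is attained by the method of § 3 in the cyclic order.*

Thus each further Chebyshev degree costs exactly $p-1$ block relaxations instead of $p$. For $p=2$ this is the doubled rate of the cyclic case in [7].
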